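# The Loss Functions That Admit a Unified Bias-Variance Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domingos (2000) expressed expected loss as $c_1N+B+c_2V$, where $N$, $B$ and $V$ are noise, bias and variance, for squared loss, zero-one loss and two-class misclassification costs. He asked for necessary and sufficient conditions on the loss, and whether multiclass costs can be included. We answer the first question for variance coefficients that depend continuously on the optimal prediction, the main prediction, $N$ and $V$. With Domingos's definitions, on finite-dimensional label spaces and with no differentiability assumed, the decomposition holds for exactly three kinds of loss: two-class costs; squared, cosine and hyperbolic-cosine loss on convex sets; and a two-parameter family on intervals that contains the Poisson deviance. If the main prediction is instead chosen to minimize the variance, the loss must be a scaled distance to the supporting planes of a convex hypersurface. For smooth nondegenerate losses on manifolds this condition is also sufficient, which extends Heskes's (2025) characterization of the additive case. For the second question, we show that no cost matrix with three or more classes decomposes in this sense. Every cost matrix does once the variance is split into parts, and we find the exact number of parts required.

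**Keywords:** Loss functions, bias, variance, misclassification costs, Bregman divergences

## 1 Introduction

Under squared loss, each unit of a learner's variance adds one unit to its expected loss. Under zero-one loss it may instead subtract one, since a learner that is usually wrong gains by fluctuating. Domingos (2000) accounted for both effects with one set of definitions, by attaching coefficients to the noise and variance terms. He derived these coefficients for several losses and left two problems open: to determine which losses admit such a decomposition, and to handle general costs with more than two classes.

Later work has concentrated on the additive case, in which both coefficients equal one. Bregman divergences decompose additively (Pfau, 2013), and Heskes (2025) proved that, up to a change of variables, no other continuous loss vanishing exactly on the diagonal does. That theorem does not cover decompositions in which variance is amplified, damped or reversed in sign, and these were the reason for introducing coefficients.

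The problem has content only once we say what the coefficients may depend on, since otherwise one can simply solve for them. We let the variance coefficient depend on every quantity that appears in the decomposition, and we leave the noise coefficient unrestricted. Our main result, Theorem 2, is the complete list of losses that decompose in this sense, with their coefficients. Finite sets of classes, continuous labels and mixtures of the two are handled by a single argument.

We first bound the rank of a loss by the dimension of its label space plus the number of variance terms. From this bound we derive the classification, its counterpart for the variance-minimizing main prediction, the noise coefficient and the multiclass result. We then study when variance is helpful, work through examples, and close with earlier work and open problems.

## 2 The Decomposable Losses

Fix a test example. Its true value $t$ and the learner's prediction $y$ are independent random elements of a label space $Y$, the randomness of $y$ coming from the training set. We write $E_t$ and $E_D$ for the two expectations. All distributions have finite support.

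Throughout, $Y$ is a locally compact separable metric space with at least two points and finite topological dimension $d$. This includes finite sets ($d=0$), open or closed subsets of Euclidean space, and manifolds with or without boundary. A *loss* is a continuous function $L:Y\times Y\to[0,\infty)$ with $L(t,y)=0$ iff $t=y$. An *optimal prediction* $y_*$ minimizes $E_t[L(t,\cdot)]$.

**Definition 1** *A* main prediction *$y_m$ is a minimizer of $E_D[L^\circ(\cdot,y)]$. In the* right convention *$L^\circ(z,y)=L(y,z)$, and in the* left convention *$L^\circ(z,y)=L(z,y)$.*

The right convention is that of Domingos (2000), and the left one is that of Heskes (2025). They agree for symmetric losses. A statement that names neither holds for both.

We make two standing assumptions, both automatic when $Y$ is compact:

- **(A1)** Every distribution has a main prediction.
- **(A2)** For every $z\in Y$ and neighborhood $U$ of $z$, there is a neighborhood $W$ of $z$ with $\inf\{L^\circ(z',y):z'\notin U,\ y\in W\}>0$.

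Let $\delta_z$ be the point mass at $z$. Comparing the objective in Definition 1 at $z$ with its values outside $U$ gives two consequences of (A2):

- **(S1)** Distributions supported close enough to $z$ have all their main predictions in $U$.
- **(S2)** For fixed $y$, the main predictions of $(1-\varepsilon)\delta_z+\varepsilon\delta_y$ tend to $z$ as $\varepsilon\to0$.

**Definition 2** (Domingos, 2000) *The* noise, bias *and* variance *are $N=E_t[L(t,y_*)]$, $B=L(y_*,y_m)$ and $V=E_D[L(y_m,y)]$.*

The decomposition in question is

$$E_{D,t}[L(t,y)]=c_1N+B+c_2V.\tag{1}$$

**Definition 3** *A loss is* decomposable *if there is a continuous function $c$ on $Y\times Y\times[0,\infty)^2$ such that, for all distributions of $t$ and $y$ for which $y_*$ exists, Equation 1 holds with $c_2=c(y_*,y_m,N,V)$ and some $c_1$.*

Dependence on $B$ is included, because $B$ is a function of $y_*$ and $y_m$. Domingos's Theorems 1, 2 and 4 are decompositions of this kind. The following lemma shows that neither the dependence on $N$ and $V$ nor the treatment of ties matters.

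**Lemma 1** *$L$ is decomposable iff there is a continuous $b:Y\times Y\to\mathbb R$, equal to 1 on the diagonal, such that*

$$E_D[L(a,y)]=L(a,m)+b(a,m)V\tag{2}$$

*for every $a\in Y$, every distribution of $y$ and each of its main predictions $m$. One can then take $c_2=b(y_*,y_m)$.*

*Proof.* Suppose $L$ is decomposable. Let $t$ be constantly $a$, so that $y_*=a$ and $N=0$. Let $m$ be a main prediction of a distribution $Q$. For $0<s<1$, the mixture $(1-s)\delta_m+sQ$ has $m$ as its only main prediction. Passing to this mixture multiplies both $V$ and $E_D[L(a,y)]-L(a,m)$ by $s$. Apply Equation 1 to the mixture, divide by $s$ and let $s\to0$. This gives Equation 2 with $b(a,m)=c(a,m,0,0)$.

Taking $a=m$ shows that $b(m,m)=1$ whenever $m$ is a main prediction with $V>0$. Such points are dense by (S2), so $b(m,m)=1$ everywhere.

Conversely, if $N=0$ then $t$ is constant and Equation 2 is Equation 1. If $N>0$ we can solve for $c_1$. □

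Domingos's coefficient for multiclass zero-one loss uses more information, namely how the variance is spread over the classes. The next definition covers that case.

**Definition 4** *$L$ has a* $k$-term decomposition *if there are continuous $b_1,\dots,b_k:Y\times Y\to\mathbb R$, equal to 1 on the diagonal, with the following property. For every distribution of $y$ and main prediction $m$, there are $V_1,\dots,V_k\ge0$ with sum $V$ such that*

$$E_D[L(a,y)]=L(a,m)+\sum_{j=1}^k b_j(a,m)V_j\qquad\text{for all }a\in Y.\tag{3}$$

In words, the variance is split into $k$ parts without reference to the true value, and each part has its own coefficient. Decomposability is the case $k=1$.

**Definition 5** *The* affine rank *$r$ of $L$ is the dimension of the space $\mathcal R$ spanned by the functions $L(\cdot,y)-L(\cdot,y')$, for $y,y'\in Y$.*

We will use Brouwer's fixed-point theorem, invariance of domain, and three facts about separable metric spaces (Hurewicz & Wallman, 1941, Theorems III 2, IV 3 and VI 1):

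- **(D1)** A countable union of closed sets of dimension at most $p$ has dimension at most $p$.
- **(D2)** A $p$-dimensional subset of the sphere $S^p$ has an interior point.
- **(D3)** If $K$ is compact and $\dim K<p$, every continuous map $K\to\mathbb R^p$ can be uniformly approximated by continuous maps that omit a prescribed point.

**Theorem 1** *If $L$ has a $k$-term decomposition, then $r\le k+\dim O$ for every nonempty open set $O\subseteq Y$.*

*Proof.* Put $p=\dim O+1$ and suppose $r\ge k+p$. We will map a $p$-simplex into $Y$ in a way that contradicts (D3).

Fix $z\in O$, and let $\mathcal F$ be the span of the functions $b_j(\cdot,z)$. There are $y_1,\dots,y_p$ for which the functions $L(\cdot,y_i)-L(\cdot,z)$ are linearly independent modulo $\mathcal F$. Take a compact neighborhood of $z$ in $O$, and add finitely many points so that this independence survives restriction to the resulting set $K$. Then $\dim K<p$.

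We work in the space $C(K)$ with the supremum norm, and set
$$\Phi(y)=\big(L(\cdot,y)-L(\cdot,z)\big)\big|_K.$$
The map $\Phi$ is continuous. It is injective on $K$, because evaluating $\Phi(y)=\Phi(y')$ at $y$ gives $L(y,y')=0$. Hence it is a homeomorphism of $K$ onto $\Phi(K)$.

Let $q(u)$ be the distance from $u$ to $\mathcal F$. By the Hahn-Banach theorem there is a linear map $\Lambda:C(K)\to\mathbb R^p$ with $|\Lambda u|\le C_0q(u)$ and $\Lambda\Phi(y_i)=e_i$, the $i$th unit vector. For $0<\eta\le1$ define the equivalent norm
$$\|u\|_\eta=q(u)+\eta\|u\|.$$
The constants $C_0,C_1,C_2$ in this proof do not depend on $\eta$.

*Step 1: convex combinations stay close to $\Phi(K)$.* Choose a neighborhood $U\subseteq K$ of $z$ such that, for all $a,m\in U$, all $j$ and all $f\in\mathcal F$,
$$b_j(a,m)\ge\tfrac12,\qquad \|b_j(\cdot,m)-b_j(\cdot,z)\|\le\eta,\qquad |f(a)-f(m)|\le\eta\|f\|.$$
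The last condition can be met because $\mathcal F$ is finite-dimensional. By (S1), there is a neighborhood $W\subseteq U$ of $z$ such that distributions on $W$ have their main predictions in $U$.

For $a,y\in U$, let $u=\Phi(y)-\Phi(a)$ and let $f\in\mathcal F$ be nearest to $u$. Then $\|f\|\le2\|u\|$, so
$$L(a,y)+L(y,a)=u(a)-u(y)\le2q(u)+\eta\|f\|\le2\|u\|_\eta.$$
Now consider a distribution on $W$ with main prediction $m$, and suppose the image of its support under $\Phi$ has $\eta$-diameter at most $\ell$. For $a$ in the support, Equation 3 gives $V\le2E_D[L(a,y)]\le4\ell$. It also gives $E_D[\Phi(y)]-\Phi(m)=\sum_jV_jb_j(\cdot,m)$. Since $\|b_j(\cdot,m)\|_\eta\le\eta(2+\|b_j(\cdot,z)\|)$, we obtain

$$\|E_D[\Phi(y)]-\Phi(m)\|_\eta\le C_1\eta\ell.\tag{4}$$

*Step 2: an initial simplex.* Let $m_i$ be a main prediction of $(1-\varepsilon)\delta_z+\varepsilon\delta_{y_i}$. By (S2), $m_i\to z$ as $\varepsilon\to0$. For small $\varepsilon$, Equation 3 at $a=z$ gives $V\le2\varepsilon L(z,y_i)$. Moreover
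$$\Phi(m_i)=\varepsilon\Phi(y_i)-\sum_jV_jb_j(\cdot,m_i).$$
Therefore $\|\Phi(m_i)\|\le C_2\varepsilon$ and $\Lambda\Phi(m_i)=\varepsilon e_i+o(\varepsilon)$.

Let $\Delta$ be the simplex with vertices $0,e_1,\dots,e_p$. Let $h_0:\Delta\to C(K)$ be the affine map with $h_0(0)=\Phi(z)=0$ and $h_0(e_i)=\Phi(m_i)$. Its image has $\eta$-diameter at most $\ell_0=4C_2\varepsilon$, and $\varepsilon^{-1}\Lambda h_0$ tends uniformly to the identity as $\varepsilon\to0$.

*Step 3: pushing the simplex into $\Phi(K)$.* Assume $C_1\eta\le1/8$. Take $\varepsilon$ so small that every $y\in K$ with $\|\Phi(y)\|_\eta\le2\ell_0$ lies in $W$. Put $\ell_n=2^{-n}\ell_0$. We construct maps $h_n:\Delta\to C(K)$, each affine on the simplices of a triangulation, such that:

- vertices are mapped into $\Phi(K)$;
- the image of each simplex has $\eta$-diameter at most $\ell_n$;
- $\|h_{n+1}-h_n\|_\eta\le C_1\eta\ell_n$ everywhere.

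Suppose $h_0,\dots,h_n$ are given. Then $\|h_n\|_\eta\le\ell_0+2C_1\eta\ell_0\le2\ell_0$, so $h_n$ maps vertices into $\Phi(W)$. Subdivide until the image of each simplex has $\eta$-diameter at most $\ell_n/4$. At a vertex $v$ of the subdivision, $h_n(v)=E_D[\Phi(y)]$ for a distribution on the labels attached to one old simplex. Let $m$ be a main prediction of that distribution and put $h_{n+1}(v)=\Phi(m)$. Extend affinely. By Equation 4 each vertex moves by at most $C_1\eta\ell_n$. The new diameters are thus at most $\ell_n/4+2C_1\eta\ell_n\le\ell_{n+1}$, as required.

The maps $h_n$ converge uniformly to a continuous $h$ with $\|h-h_0\|_\eta\le8C_1C_2\eta\varepsilon$. The values of $h$ lie in the compact set $\Phi(K)$, because those of $h_n$ are within $\ell_n$ of it.

*Step 4: the contradiction.* Put $\sigma=\Phi^{-1}\circ h:\Delta\to K$ and $G=\varepsilon^{-1}\Lambda\Phi:K\to\mathbb R^p$. Then, uniformly on $\Delta$,
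$$|G(\sigma(x))-x|\le8C_0C_1C_2\eta+o(1).$$
Fix a closed ball in $\Delta$ with center $x_0$ and radius $R>0$. Choose $\eta$ and then $\varepsilon$ to make this bound less than $R/2$. By (D3), some continuous $G'$ within $R/2$ of $G$ omits $x_0$. But $x\mapsto x_0+x-G'(\sigma(x))$ maps the ball into itself, and at a fixed point $G'(\sigma(x))=x_0$. □

The proof allows main predictions to be non-unique and to jump as the distribution changes. For $k=1$ the theorem forces the following geometric form.

**Definition 6** *$L$ is a* tangent loss *if there are continuous maps $\xi,g:Y\to\mathbb R^{d+1}$ with*

$$L(t,y)=\langle\xi(t),\,g(y)-g(t)\rangle.\tag{5}$$

The plane through $g(t)$ with normal $\xi(t)$ then supports $g(Y)$. The loss is the distance from $g(y)$ to this plane, multiplied by $|\xi(t)|$.

**Lemma 2** *(a) If $r<\infty$, Equation 5 holds for continuous maps $\xi,g:Y\to\mathbb R^r$ such that $\xi(Y)$ spans $\mathbb R^r$ linearly and $g(Y)$ spans it affinely. The map $\nu=\xi/|\xi|:Y\to S^{r-1}$ is injective, and $r\ge d+1$. In particular, $L$ is a tangent loss iff $r=d+1$.*

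*(b) A decomposable loss is a tangent loss, and every nonempty open subset of its label space has dimension $d$. There is a continuous $\beta:Y\to\mathbb R^{d+1}\setminus\{0\}$ such that $b(a,m)=\langle\xi(a),\beta(m)\rangle$ and, whenever $m$ is a main prediction,*

$$E_D[g(y)]=g(m)+V\beta(m).\tag{6}$$

*Proof.* (a) Let the components of $\xi$ be a basis of $\mathcal R$. Fix $z$, and let $g(y)$ be the coordinate vector of $L(\cdot,y)-L(\cdot,z)$. Coordinates on $\mathcal R$ are fixed linear combinations of finitely many point evaluations, so $g$ is continuous. Equation 5 follows from $L(t,t)=0$, and the spanning statements hold by construction.

We have $\xi(t)\ne0$ because $L(t,\cdot)\not\equiv0$. Also

$$\frac{L(t,y)}{|\xi(t)|}+\frac{L(y,t)}{|\xi(y)|}=\langle\nu(t)-\nu(y),\,g(y)-g(t)\rangle,\tag{7}$$

so $\nu$ is injective. Every compact subset of $Y$ therefore embeds in $S^{r-1}$, and $d\le r-1$ by (D1). Finally, a tangent loss has $r\le d+1$ by Equation 5.

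(b) The first sentence follows from (a) and Theorem 1. By Equation 2, $b(\cdot,m)\in\mathcal R$ whenever $m$ is a main prediction with $V>0$. These points are dense and $\mathcal R$ is closed under pointwise limits, so the same holds for all $m$. Let $\beta(m)$ be the coordinate vector of $b(\cdot,m)$. It is continuous, and it is nonzero since $b(m,m)=1$. Equation 6 is Equation 2 in coordinates. □

**Lemma 3** *Let $L$ be a tangent loss, and let $m$ have a neighborhood homeomorphic to $\mathbb R^d$, with $d\ge1$. Use orthonormal coordinates with origin $g(m)$ and last axis along $\xi(m)$. Then near $m$ we have $g=(x,F(x))$ and $\xi=w\,(-\nabla F(x),1)$, where $x$ is a chart of $Y$, $F$ is $C^1$ and $w>0$.*

*Proof.* Near $m$ write $g=(x,F)$ and $\xi=w(-\zeta,1)$ with $w>0$. Then

$$L(t,y)=w(t)\big[F(y)-F(t)-\langle\zeta(t),x(y)-x(t)\rangle\big].\tag{8}$$

If $x(t)=x(y)$, then $L(t,y)$ and $L(y,t)$ cannot both be positive. So $x$ is injective, and it is a chart by invariance of domain. Nonnegativity of $L$ gives
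$$\langle\zeta(t),x(y)-x(t)\rangle\le F(y)-F(t)\le\langle\zeta(y),x(y)-x(t)\rangle.$$
Since $\zeta$ is continuous, $F$ is a $C^1$ function of $x$ with gradient $\zeta$. □

To state the main result we need two pieces of notation. First, regard the unit sphere $S^d$ and hyperbolic space $H^d$ (the upper sheet of the unit hyperboloid) as subsets of $\mathbb R^{d+1}$. Call a subset of either *convex* if its nonnegative multiples form a convex cone. Second, for real $\tau$ and $\gamma$, let $\psi$ be the solution of

$$\psi'''=\tau\psi''-\gamma\psi',\qquad\psi(0)=\psi'(0)=0,\quad\psi''(0)=1.\tag{9}$$

**Theorem 2** *In Domingos's (right) convention, $L$ is decomposable iff one of the following holds. Here $C>0$ is a constant and $\phi$ is a continuous one-to-one map defined on $Y$.*

*(i) $Y$ has two points. Then $c_2=1$ if $y_m=y_*$, and $c_2=-L(y_*,y_m)/L(y_m,y_*)$ otherwise.*

*(ii) $\phi(Y)$ is a convex subset of $\mathbb R^d$, $S^d$ or $H^d$, and $L$ is respectively*
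$$C\theta^2,\qquad C(1-\cos\theta)\qquad\text{or}\qquad C(\cosh\theta-1),$$
*where $\theta(t,y)$ is the geodesic distance from $\phi(t)$ to $\phi(y)$. Then $c_2$ is respectively $1$, $\cos\theta(y_*,y_m)$ or $\cosh\theta(y_*,y_m)$.*

*(iii) $\phi(Y)$ is a real interval and, for some $\tau$ and $\gamma$,*
$$L(t,y)=Ce^{\tau\phi(t)}\,\psi\big(\phi(y)-\phi(t)\big).$$
*If $\gamma>\tau^2/4$, the interval has length at most $\pi/\omega$, where $\omega=\sqrt{\gamma-\tau^2/4}$. In this family $c_2=\psi''(\phi(y_*)-\phi(y_m))$.*

*Proof.* We first verify Equation 2 in each case.

In case (i) there is nothing to prove if $a=m$. If $a\ne m$, then $E_D[L(a,y)]-L(a,m)=-P_D(y=a)L(a,m)$ and $V=P_D(y=a)L(m,a)$.

In case (ii) the Euclidean statement is the classical decomposition. On the sphere, $\cos\theta$ is the inner product. Convexity therefore implies that every main prediction satisfies $E_D[\phi(y)]=\lambda\phi(m)$ for some $\lambda\ge0$. Hence $V=C(1-\lambda)$ and
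$$E_D[L(a,y)]=C\big(1-\lambda\cos\theta(a,m)\big)=L(a,m)+V\cos\theta(a,m).$$
The hyperbolic case is the same, using the Lorentz product $\cosh\theta$ and $V=C(\lambda-1)$.

In case (iii), identify $Y$ with the interval, take $C=1$ and put $\chi=\psi'$. Then $e^{-\tau s/2}\chi(s)$ equals $\sin(\omega s)/\omega$, $s$ or $\sinh(\kappa s)/\kappa$, according as $\gamma-\tau^2/4$ is $\omega^2>0$, zero or $-\kappa^2<0$. Each of these functions is odd, so
$$\chi(-s)=-e^{-\tau s}\chi(s),\qquad\chi'(-s)=e^{-\tau s}\big(\chi'(s)-\tau\chi(s)\big).$$
We claim that

$$L(a,y)=L(a,m)+\chi'(a-m)L(m,y)+e^{\tau a}\chi(m-a)\,\chi(y-m).\tag{10}$$

As functions of $y$, both sides solve the differential equation in (9). At $y=m$ both have value $L(a,m)$ and first derivative $e^{\tau a}\chi(m-a)$. Their second derivatives agree by the formula for $\chi'(-s)$ and the fact that $\chi''(0)=\tau$. This proves the claim.

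Next, $\partial_mL(y,m)=e^{\tau y}\chi(m-y)=-e^{\tau m}\chi(y-m)$. By the restriction on the length, this is nonnegative for $m\ge y$ and nonpositive for $m\le y$. The derivative of $E_D[L(y,\cdot)]$ thus vanishes at every minimizer, even one at an endpoint. So $E_D[\chi(y-m)]=0$, and averaging Equation 10 gives Equation 2.

For the converse, let $L$ be decomposable, with $\xi,g,\nu,\beta$ as in Lemma 2. If $d=0$, then $\nu$ injects $Y$ into $S^0$ and (i) holds. Assume $d\ge1$, and define
$$\Gamma=\{s\,\xi(y):s\ge0,\ y\in Y\},\qquad Y^\circ=\{m:\xi(m)\in\operatorname{int}\Gamma\}.$$
The set $Y^\circ$ is open. It is also dense: each compact neighborhood in $Y$ has dimension $d$, so by (D2) its image under $\nu$ has an interior point.

*Step 1: $\xi$ is an affine function of $g$.* Fix $m\in Y^\circ$. Let $\Pi$ and $\Pi'$ be the quotient maps of $\mathbb R^{d+1}$ by the lines $\mathbb R\xi(m)$ and $\mathbb R\beta(m)$. We claim that, for any finitely many labels $y_i$ and reals $\alpha_i$,

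$$\sum_i\alpha_i\Pi\xi(y_i)=0\quad\Longrightarrow\quad\sum_i\alpha_i\Pi'\big(g(y_i)-g(m)\big)=0.\tag{11}$$

Suppose first that all $\alpha_i\ge0$. Adding weight at $m$ changes neither sum. After adding enough weight and normalizing, we have a distribution with $E_D[\xi(y)]=\lambda\xi(m)$ and $\lambda>0$. Then $E_D[L(y,z)]=\lambda L(m,z)+\text{const}$ as a function of $z$. So $m$ is the main prediction, and Equation 6 gives the claim.

For general $\alpha_i$, note that $\Pi\Gamma$ is the whole quotient space, because $\xi(m)$ is interior to $\Gamma$. Choose $z$ and $s\ge0$ with $s\Pi\xi(z)=-\sum_{\alpha_i>0}\alpha_i\Pi\xi(y_i)$. Add the weight $s$ at $z$ to both the positive part and the negative part of $\alpha$. The first case applies to each, and subtracting proves (11).

By (11), there is a linear map $T$ with $\Pi'(g(y)-g(m))=T\Pi\xi(y)$ for all $y$. The left sides span a $d$-dimensional space, so $T$ is invertible and

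$$\Pi\xi(y)=T^{-1}\Pi'\big(g(y)-g(m)\big).\tag{12}$$

Thus $\xi$ modulo $\xi(m)$ is affine in $g$. Apply this to two points of $Y^\circ$ with linearly independent values of $\xi$. A vector is a linear function of its images in the two quotients, so there are a matrix $M$ and a vector $e$ with
$$\xi(y)=Mg(y)+e\qquad\text{for all }y\in Y.$$

*Step 2: $\Gamma$ is convex.* For $m\in Y^\circ$, Equation 12 now gives $\Pi M=T^{-1}\Pi'$. Hence $M$ has rank at least $d$, and $M\beta(m)\in\mathbb R\xi(m)$. By density the last relation holds for every $m\in Y$. For any distribution with main prediction $m$, Equation 6 then gives

$$E_D[\xi(y)]=\xi(m)+VM\beta(m)=\lambda\xi(m)\tag{13}$$

for some $\lambda$. Since $m$ minimizes $\lambda L(m,\cdot)$, we have $\lambda\ge0$. So $\Gamma$ is convex.

*Step 3: $Y^\circ$ is a connected $d$-manifold.* The function $x\mapsto\inf_y\langle x,g(y)\rangle$ is finite and concave on $\Gamma$, and $g(y)$ is a supergradient of it at $\nu(y)$. Supergradients of a concave function are locally bounded in the interior of its domain. So if $z\in Y^\circ$ and $\nu(y_n)\to\nu(z)$, the sequence $g(y_n)$ is bounded. By Equation 7, both $L(z,y_n)$ and $L(y_n,z)$ tend to 0, and (A2) gives $y_n\to z$.

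Thus $\nu$ is a homeomorphism of $Y^\circ$ onto $S^d\cap\operatorname{int}\Gamma$, a connected open subset of $S^d$. By density, $Y$ is connected too.

*Step 4: $M$ is symmetric if $d\ge2$.* Apply Lemma 3 at $m\in Y^\circ$. Since $w(-\nabla F,1)$ is an affine function of $(x,F(x))$, the function $w$ is $C^1$ and $F$ is $C^2$. Also, $F$ has a minimum at $x=0$. Differentiating there gives
$$\langle Mu,u'\rangle=-w(m)\langle\nabla^2F(0)u,u'\rangle\qquad\text{for }u,u'\perp\xi(m).$$
So the bilinear form of $S=-M$ is symmetric and positive semidefinite on $\xi(m)^\perp$. This holds for every $d\ge1$.

If $d\ge2$, take independent vectors $u,u'\perp\xi(m)$. Every nearby pair has a common nonzero normal in $\operatorname{int}\Gamma$. The form $\langle Mu,u'\rangle-\langle Mu',u\rangle$ therefore vanishes on an open set of pairs, and hence identically.

*Step 5: if $M$ is symmetric, (ii) holds.* The quadratic $\frac12\langle Mx,x\rangle+\langle e,x\rangle$ has gradient $\xi(y)$ at $g(y)$. By Lemma 3 its value at $g(y)$ is locally constant on $Y^\circ$, and hence constant on $Y$. Expanding it about $g(t)$ gives
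$$L(t,y)=\tfrac12\big\langle S(g(y)-g(t)),\,g(y)-g(t)\big\rangle.$$
Fix $m\in Y^\circ$.

Suppose $S$ is singular, so that its kernel is a line $\mathbb Rv$. Then $\langle\xi(y),v\rangle=\langle e,v\rangle$ for all $y$, and this constant is nonzero because $\xi(Y)$ spans. Thus $\xi(m)^\perp$ is complementary to the kernel, and $S$ is positive semidefinite. With $\phi=S^{1/2}g\in v^\perp\cong\mathbb R^d$ we get $L=\frac12|\phi(t)-\phi(y)|^2$. The set $\xi(Y)=\Gamma\cap\{x:\langle x,v\rangle=\langle e,v\rangle\}$ is convex. Since $\xi=e-S^{1/2}\phi$ is an injective affine function of $\phi$, the set $\phi(Y)$ is convex too.

Suppose instead that $S$ is invertible. Translate $g$ so that $e=0$. Then $\langle Sg,g\rangle$ is a constant $s$, and $L(t,y)=s-\langle Sg(t),g(y)\rangle$. We have $s\ne0$, since otherwise the nonzero quadratic form $\langle S^{-1}x,x\rangle$ would vanish on $\operatorname{int}\Gamma$. The space $\xi(m)^\perp$ is the $S$-orthogonal complement of $g(m)$, so $S$ is nondegenerate, and hence positive definite, on it.

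If $s>0$, then $S$ is positive definite, and an invertible linear image $\phi$ of $g$ lies in $S^d$. If $s<0$, then $S$ has exactly one negative eigenvalue. An invertible linear image $\phi$ of $g$ then lies in the unit hyperboloid, and in a single sheet because $Y$ is connected. In both cases $L$ has the form in (ii) with $C=|s|$. The cone over $\phi(Y)$ is a linear image of $\Gamma$, so it is convex.

*Step 6: otherwise (iii) holds.* Now $d=1$ and $M$ is not symmetric. Define the affine vector field $v$ on the plane by $\det(v(x),u)=\langle Mx+e,u\rangle$ for all $u$. Its linear part $A$ has trace $\tau=M_{21}-M_{12}\ne0$. Put $\gamma=\det A$. The field does not vanish on $g(Y)$, and by Lemma 3 it is tangent to $g(Y^\circ)$. As $Y^\circ$ is connected, $g(Y^\circ)$ lies on one nonconstant solution $x(s)$ of $x'=v(x)$.

As $s\to+\infty$ or $s\to-\infty$, this solution tends either to infinity or to a zero of $v$. Indeed, if the eigenvalues of $A$ are real, each coordinate is a real exponential polynomial and has a limit in $[-\infty,\infty]$, and a finite limit of a solution is a zero of the field. If they are not real, the solution is a spiral, because $\tau\ne0$.

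Consequently $x$ is a homeomorphism of $\mathbb R$ onto a relatively closed subset of $\{v\ne0\}$. By density, $g=x\circ\phi$ on all of $Y$, with $\phi$ continuous and injective. The image of $\phi$ is an interval because $Y$ is connected.

Since $x'(s)=e^{As}x'(0)$, we have
$$\det\big(x'(s),x'(s+u)\big)=e^{\tau s}\det\big(x'(0),e^{Au}x'(0)\big)=Ce^{\tau s}\chi(u).$$
The last equality holds because, by the Cayley-Hamilton theorem, the middle determinant solves $f''=\tau f'-\gamma f$ with $f(0)=0$. Set $s=\phi(t)$ and integrate over $u$ from $0$ to $\phi(y)-\phi(t)$. This gives the formula in (iii), and positivity of $L$ forces $C>0$.

Finally, suppose $\gamma>\tau^2/4$. The direction of $x'(s)$ turns monotonically, through an angle $\pi$ in time $\pi/\omega$. If the interval were longer than this, the convex cone $\Gamma$ would be the whole plane. By Step 3, $Y$ would then be a circle, and a circle has no continuous injection into $\mathbb R$. □

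Two-class problems are thus the only decomposable problems with a disconnected label space, and asymmetric losses occur only in dimensions zero and one. The left convention admits many more losses. To describe them, define the *gauge* of a tangent loss to be the function $\rho$ on $\Omega=\{s\xi(t):s>0,\ t\in Y\}$ with $\rho(s\xi(t))=s$. It is well defined because $\nu$ is injective.

**Theorem 3** *In the left convention:*

*(a) Every decomposable loss is a tangent loss.*

*(b) If $Y$ is a manifold without boundary, every tangent loss with a $C^1$ gauge is decomposable, with $c_2=\langle\xi(y_*),\nabla\rho(\xi(y_m))\rangle$.*

*(c) Suppose $Y$ is a smooth manifold without boundary, $L$ is $C^2$, and each $L(m,\cdot)$ has a positive definite Hessian at $m$. Then $L$ is decomposable iff it is a tangent loss, that is, iff $r=d+1$.*

*Proof.* Part (a) is contained in Lemma 2.

(b) By invariance of domain, $\Omega$ is open and $(s,t)\mapsto s\xi(t)$ is a homeomorphism onto it. For $x=s\xi(t)$, put $h(x)=\langle x,g(t)\rangle=\min_y\langle x,g(y)\rangle$. If also $x'=s'\xi(t')$, then
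$$\langle x'-x,g(t')\rangle\le h(x')-h(x)\le\langle x'-x,g(t)\rangle,$$
so $h$ is differentiable with $\nabla h(x)=g(t)$. If $m$ is a main prediction, the function
$$\langle x,E_D[g(y)]\rangle-h(x)-V\rho(x)=s\big(E_D[L(t,y)]-V\big)$$
is nonnegative on $\Omega$ and zero at $\xi(m)$. Its gradient vanishes there, which is Equation 6 with $\beta(m)=\nabla\rho(\xi(m))$. Taking the inner product with $\xi(a)$ gives Equation 2.

(c) It suffices to show that the gauge of a tangent loss is $C^1$ under these hypotheses. The maps $\xi$ and $g$ of Lemma 2 are $C^2$, since their components are linear combinations of sections of $L$ and constants. Because $L(m,\cdot)$ is minimized at $m$, we have $\langle\xi(m),dg_m(u)\rangle=0$ for every tangent vector $u$. Differentiating this identity in $m$ shows that $-\langle d\xi_m(u),dg_m(u)\rangle$ is the Hessian of $L(m,\cdot)$ evaluated on $u$. For $u\ne0$ this is positive, so $d\xi_m(u)\notin\mathbb R\xi(m)$. Hence $(s,t)\mapsto s\xi(t)$ is a local diffeomorphism, and $\rho$ is $C^1$. □

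The additive case is $b\equiv1$, which forces $\beta$ to be constant. With $\beta$ as the last basis vector, Equation 8 then holds on all of $Y$ with $w\equiv1$, and $x(Y)$ is convex by Equation 6. This is the Bregman form found by Heskes (2025), written in dual coordinates. In the setting of part (b), additive decompositions correspond to linear gauges, while Equation 1 permits any $C^1$ gauge.

Although we placed no restriction on $c_1$, it too has a simple form.

**Theorem 4** *For the losses in Theorem 2 and Theorem 3(b),*

$$E_{D,t}[L(t,y)]=N+\lambda\,(B+c_2V),\qquad\lambda=E_t[b(t,y_*)]\ge0.\tag{14}$$

*Thus $c_1=1-(1-\lambda)(B+c_2V)/N$ whenever $N>0$.*

*Proof.* We first show that $E_t[\xi(t)]=\lambda\xi(y_*)$ for some $\lambda$. For $d=0$ this is trivial. In Theorem 2 it is Equation 13, because $y_*$ is a right main prediction of the distribution of $t$. In Theorem 3(b) it follows from Lemma 3, because $y_*$ minimizes $\langle E_t[\xi(t)],g(\cdot)\rangle$.

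Taking the inner product with $\beta(y_*)$ gives $\lambda=E_t[b(t,y_*)]$. Moreover, for every $y$,
$$E_t[L(t,y)]-N=\langle E_t[\xi(t)],\,g(y)-g(y_*)\rangle=\lambda L(y_*,y).$$
The left side is nonnegative, so $\lambda\ge0$. Now average over $y$ and apply Equation 2. □

Noise therefore adds $N$ to the loss and rescales the remainder by a factor that is the same for all learners. For two-class zero-one loss, $\lambda=1-2N$ and $B+c_2V=P_D(y\ne y_*)$, which recovers Domingos's $c_1=2P_D(y=y_*)-1$.

We now turn to multiclass costs.

**Theorem 5** *Let $Y$ be finite, with arbitrary positive misclassification costs. The least $k$ for which $L$ has a $k$-term decomposition is exactly $r$. If $|Y|\ge3$ then $2\le r\le|Y|-1$, so $L$ is not decomposable.*

*Proof.* Theorem 1 gives $k\ge r$. For the converse, fix $m$ and define, for $y\ne m$,

$$u_{m,y}=\frac{L(\cdot,y)-L(\cdot,m)}{L(m,y)}.\tag{15}$$

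These finitely many functions lie in the affine space $\{u\in\mathcal R:u(m)=1\}$, which has dimension $r-1$. Enclose them in a simplex of that space, with vertices $b_1(\cdot,m),\dots,b_r(\cdot,m)$. Let $\pi_j(m,y)$ be the barycentric coordinates of $u_{m,y}$. The numbers
$$V_j=\sum_{z\ne m}P_D(y=z)\,L(m,z)\,\pi_j(m,z)$$
are nonnegative, sum to $V$ and satisfy Equation 3.

The bound $r\le|Y|-1$ is immediate. If $r=1$, Lemma 2 injects $Y$ into $S^0$, so $|Y|=2$. □

For every cost matrix, Equation 1 consequently holds with
$$c_2=\sum_{j=1}^r b_j(y_*,y_m)\frac{V_j}{V},\qquad c_1=\frac{E_{D,t}[L(t,y)-L(y_*,y)]}{N},$$
where a coefficient is arbitrary if its denominator is zero. No such formula for $c_2$ has fewer terms. For zero-one loss $r=|Y|-1$, and the $u_{m,y}$ can themselves serve as the vertices. On biased examples this gives Domingos's $c_2=-P_D(y=y_*\mid y\ne y_m)$.

## 3 Properties of the Decomposition

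In two-class problems, variance reduces the loss on every biased example. We now ask how far this extends. For finite $Y$ and $V>0$, the coefficient above equals $(E_D[L(y_*,y)]-B)/V$.

**Theorem 6** *Let $Y$ be finite. Given $y_*=a$ and $y_m=m$, the possible values of $c_2$ form the interval from $\min_{y\ne m}u_{m,y}(a)$ to $\max_{y\ne m}u_{m,y}(a)$. In particular:*

*(a) $c_2\le1$ always holds iff $L$ satisfies the triangle inequality.*

*(b) $c_2\le0$ on all biased examples iff the cost of an error depends only on the true class.*

*Proof.* By Equation 15, $c_2$ is the average of the numbers $u_{m,z}(a)$ with weights $P_D(y=z)L(m,z)/V$. Any weights can be realized, because mixing with $\delta_m$ leaves them unchanged and eventually makes $m$ the main prediction.

Now $u_{m,y}(a)\le1$ says that $L(a,y)\le L(a,m)+L(m,y)$, which gives (a). Likewise $u_{m,y}(a)\le0$ says that $L(a,y)\le L(a,m)$. This holds for all $m\ne a$ and $y\ne m$ iff $L(a,\cdot)$ is constant away from $a$, which gives (b). □

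With general multiclass costs, then, variance can hurt even on a biased example. On closed manifolds, in contrast, the two-class effect has an exact counterpart.

**Theorem 7** *If $Y$ is a compact manifold without boundary and $L$ is decomposable, then $\nu$ is a homeomorphism of $Y$ onto $S^d$. For each $y_m$, we have $c_2<0$ precisely when $\nu(y_*)$ lies in a certain open hemisphere.*

*Proof.* The map $\nu$ is continuous and injective. For $d=0$ it is onto because $|Y|\ge2$. For $d\ge1$ its image is compact, and open by invariance of domain, so it is all of $S^d$. Finally, $c_2=|\xi(y_*)|\,\langle\nu(y_*),\beta(y_m)\rangle$ with $\beta(y_m)\ne0$. □

Domingos's subtractive effect is the case $S^0$, where a hemisphere is a single class. The theorem also shows that no loss on a two-dimensional torus, or on the space of three-dimensional rotations, is decomposable.

## 4 Examples

### 4.1 Poisson Deviance

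In Theorem 2(iii), take $Y=(0,\infty)$, $\phi=\log$, $\tau=1$, $\gamma=0$ and $C=1$. Then $\psi(s)=e^s-1-s$ and $L(t,y)=t\log(t/y)-t+y$. The optimal and main predictions are the arithmetic means of $t$ and $y$, and $\lambda=1$. Hence
$$E_{D,t}[L(t,y)]=N+B+\frac{y_*}{y_m}V.$$
Variance is more costly for a learner that underpredicts than for one that overpredicts. The coefficient is not a function of $N$, $B$ and $V$, since it records the direction of the bias.

### 4.2 Weighted Squared Loss

The choice $\phi=\log$, $\tau=3$, $\gamma=2$, $C=2$ gives $L(t,y)=t(t-y)^2$. In the right convention $c_2=R(2R-1)$ with $R=y_*/y_m$. So variance helps exactly when the main prediction is more than twice the optimal one.

In the left convention, consider $L(t,y)=w(t)(t-y)^2$ on $\mathbb R$, for any $C^1$ weight $w$ bounded away from zero. Here $g(y)=(y,y^2)$, $\xi(t)=w(t)(-2t,1)$ and $\rho(x_1,x_2)=x_2/w(-x_1/(2x_2))$. Theorem 3(b) gives
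$$c_2=\frac{w(y_*)}{w(y_m)}\left(1-(y_*-y_m)\frac{w'(y_m)}{w(y_m)}\right).$$

Some regularity of the gauge is needed. For $w(t)=1+|t|$, every distribution with $E_D[y^2]=1$ and $|E_D[y]|<1/4$ has $y_m=0$ and $V=1$, yet its expected loss depends on $E_D[y]$.

### 4.3 Ordinal Costs and Power Losses

For integer-labeled classes with cost $(t-y)^2$, two terms suffice however many classes there are. One can take
$$V_\pm=\tfrac12E_D\big[(y-y_m)^2\pm(y-y_m)\big],\qquad b_\pm=1\pm2(y_m-y_*).$$

For $|t-y|^p$ on a real interval, with $p>0$, the affine rank is $p$ when $p$ is an even integer. At least $p-1$ terms are then needed. For every other $p$, the functions $|\cdot-y|^p$ have their singularities at different points and are linearly independent. By Theorem 1 no finite number of terms suffices. This applies in particular to absolute loss.

## 5 Related Work

The decomposition of squared loss was brought to machine learning by Geman et al. (1992). Domingos (2000), building on Kong and Dietterich (1995), introduced Equation 1 and proved that case (i) of Theorem 2 is decomposable. The identity for cosine loss is standard in directional statistics (Mardia & Jupp, 2000), and the hyperbolic one is the same calculation. What Theorem 2 adds is the decomposition for the family (iii) and the proof that the list is complete. James (2003) treats general symmetric losses through a "variance effect," which equals $c_2V$ in the noise-free case. Our results determine when this effect can be computed from the variance.

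Additive decompositions were developed by Heskes (1998), Pfau (2013) and Gupta et al. (2022). Wood et al. (2023) showed that zero-one loss has none. The closest earlier result is that of Heskes (2025), who characterized the continuous losses with $c_1=c_2=1$ in the left convention. We assume much less about the coefficients, and we also treat Domingos's original convention.

By Equation 8, tangent losses on manifolds are locally the conformal divergences of Nock et al. (2016). Their Theorem 4 gives, for smooth generators, the first-order condition behind our Theorem 3(b). Their converse results start from a prescribed form of the minimizer and a twice differentiable loss, whereas Theorem 3(a) starts from Equation 1 and continuity.

Several of our tools come from elsewhere. The iteration in Step 3 of Theorem 1 adapts Michael's (1959) argument for paraconvex sets. Step 1 of Theorem 2 is a version of Osband's (1985) principle that two systems of moment conditions identifying the same statistic are linearly related. Ramaswamy and Agarwal (2016) used the affine dimension of a loss matrix to study surrogate losses.

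## 6 Future Work

The classification in Domingos's convention is complete under our standing assumptions. In the left convention, our necessary and sufficient conditions are shown to coincide only for smooth nondegenerate losses on manifolds without boundary. The exact condition on the gauge for nonsmooth losses, and at boundary points, remains to be found. It would also be useful to know how far continuity of the coefficient can be weakened, and what replaces Theorem 1 on infinite-dimensional label spaces. We report no experiments; measuring the variance terms of Theorem 5 for cost-sensitive learners would be a natural first one.

## 7 Conclusion

We determined the losses for which Domingos's decomposition holds with a variance coefficient depending continuously on the quantities in it. They are two-class costs, three symmetric losses on convex sets, and a two-parameter family on intervals. With the variance-minimizing main prediction, tangent losses take the place that Bregman divergences hold in the additive theory. For multiclass costs a single variance term never suffices, and the number required is the affine rank of the cost matrix. All three results rest on one inequality between the rank of the loss, the dimension of the labels and the number of variance terms.
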